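# From Exact to Null Controllability via Closure Relations – a Critical Spectral Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closure relation turns a wave-like port-Hamiltonian system into a heat-like one. We ask whether exact controllability of the first system implies null controllability of the second. This is classical when the diagonal block $A_{11}$ vanishes. For bounded $A_{11}$ and bounded input operators, the answer depends on the density of the spectrum. Suppose that $A_{12}A_{12}^*$ has compact resolvent and $O(k^{d-1})$ eigenvalues in $[k^2,(k+1)^2)$. If $d<3$, the implication holds in every positive time, for all scalar resistances outside a set of Hausdorff dimension zero. For $d=3$ we construct a lossless system for which it fails for every scalar resistance and every time. As an illustration we treat planar heat equations with a bounded measurable coupling close to a constant one.

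## I. Introduction

Heat-like systems smooth their states, so they are in general not exactly controllable. The natural substitute is null controllability, the possibility of driving every state to rest in a given time. A classical way to obtain it is Russell's principle: if $\ddot w=-Hw+Bu$ is exactly controllable, then $\dot x=-Hx+Bu$ is null controllable in every positive time [16], [13].

Closure relations [20] give a port-Hamiltonian way to pass from waves to heat. Glück, Hastir, Jacob and Wagener [8] showed that this passage can destroy approximate controllability. They also showed that it preserves approximate controllability if $A_{11}=0$ and the energy is matched to the resistance, and they suggested studying other notions of controllability.

In this article we ask whether Russell's principle holds for closure relations with $A_{11}\ne0$. For a scalar resistance $r>0$, the two systems are
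$$\ddot w=A_{11}\dot w-Hw+Bu\qquad\text{and}\qquad \dot x=A_{11}x-rHx+Bu .$$
Transmutation [13], [1] requires the same spatial operator in both equations, so it does not apply to this pair. The sufficient resolvent conditions of [7] concern normal generators, whereas $A_{11}-rH$ is in general not normal. Velocity-coupled wave systems on closed manifolds are studied in [4], where parabolic consequences are suggested by way of transmutation.

We measure the density of the eigenvalues of $H$ by a spectral dimension $d$. Our first main result is an exactly controllable lossless system with $d=3$ whose closure is not null controllable for any $r$ or any time.

Our second main result shows that three is the critical value. Let $A_{11}$ and $B$ be bounded and $d<3$. Then exact controllability implies null controllability in every time, for all $r$ outside a set of Hausdorff dimension zero. No smallness, symmetry or commutation property of $A_{11}$ is needed. The exceptional set can contain a dense $G_\delta$ set, even for $d=1$.

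A similar arithmetic dependence on a diffusion coefficient is known for one-dimensional parabolic systems [2]. Our proof ends with the Lebeau–Robbiano strategy [11] in the telescopic form of [14]. As in Léautaud's non-selfadjoint version [10], we split the spectrum along contours with controlled resolvent, using determinant bounds of the type found in [12]. The new part is the derivation of a spectral inequality from the wave system alone. In each frequency window we join the wave problem to the heat problem by a holomorphic family of operators and estimate its Fredholm determinant.

Section II fixes the setting and Section III formulates the conjecture. Section IV contains the counterexamples and Section V the positive result, which is illustrated in Section VI. Section VII lists open problems. Three auxiliary lemmas are proved in the appendix.

## II. Setting

Let $X_1,X_2,U$ be complex Hilbert spaces. Let $J=A_{12}:\mathcal D(J)\subset X_2\to X_1$ be closed and densely defined, and let $A_{11}\in\mathcal L(X_1)$ and $B\in\mathcal L(U,X_1)$. The extended system is given by
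$$A_{\rm ext}=\begin{bmatrix}A_{11}&J\\-J^*&0\end{bmatrix},\qquad \mathcal D(A_{\rm ext})=\mathcal D(J^*)\times\mathcal D(J),\qquad B_{\rm ext}=\begin{bmatrix}B\\0\end{bmatrix}.$$
It is port-Hamiltonian if $A_{11}$ is dissipative, and lossless if $A_{11}^*=-A_{11}$. The closure relation with $R=rI$ leads to the pair $(A_r,B)$, where
$$A_r=A_{11}-rH,\qquad H=JJ^* .$$
Resistances $rR_0$ with $R_0$ positive definite are covered by replacing $J$ with $JR_0^{1/2}$. This corresponds to the matched energy of [8, Sec. V].

**Definition II.1.** Let $d\ge1$. Condition $(\mathrm W_d)$ holds if $H$ has compact resolvent and, for some $c$ and all $k\in\mathbb N_0$, at most $c(1+k)^{d-1}$ eigenvalues in $[k^2,(k+1)^2)$, counted with multiplicity.

The Laplacian on a closed $d$-dimensional manifold satisfies $(\mathrm W_d)$, by Weyl's law with sharp remainder.

We work with the adjoint systems and write
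$$A=A_{11}^*,\qquad C=B^*,\qquad z=1/r,\qquad T=H-zA,$$
so that $A_r^*=-rT$. Exact controllability always means exact controllability in some time. We recall the dual characterizations [19, Sec. 11.2].

**Lemma II.2.** *The pair $(A_{\rm ext},B_{\rm ext})$ is exactly controllable if and only if, for some $L,c>0$ and all $x$,*
$$\|x\|\le c\,\|B_{\rm ext}^*e^{sA_{\rm ext}^*}x\|_{L^2(0,L)}.\tag{1}$$
*The pair $(A_r,B)$ is null controllable in time $t_0/r$ if and only if, for some $c>0$ and all $v$,*
$$\|e^{-t_0T}v\|\le c\,\|Ce^{-tT}v\|_{L^2(0,t_0)}.\tag{2}$$

By Duhamel's formula, (1) persists under sufficiently small bounded perturbations of $A_{\rm ext}$.

## III. The conjecture

In the counterexample of [8, Sec. IV], a general resistance gives
$$A_r=\begin{pmatrix}-r&-1-r\\1-r&-r\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$
This pair is uncontrollable only for $r=1$. A version of Russell's principle must therefore exclude some resistances, but one may hope that it excludes few.

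**Conjecture III.1.** *Assume that $H$ has compact resolvent and that $(A_{\rm ext},B_{\rm ext})$ is exactly controllable. Then, for almost every $r>0$, the pair $(A_r,B)$ is null controllable in every positive time.*

We show that this is false under $(\mathrm W_3)$ and true under $(\mathrm W_d)$ for $d<3$.

## IV. A counterexample for the general case

**Theorem IV.1.** *There are two exactly controllable lossless systems with the following properties.*

1. *The first satisfies $(\mathrm W_3)$. For every $r>0$, the pair $(A_r,B)$ is approximately controllable but not null controllable in any time.*
2. *The second satisfies $(\mathrm W_1)$. For all $r$ in a dense $G_\delta$ subset of $(0,\infty)$, the pair $(A_r,B)$ is not null controllable in any time.*

*Proof.* Let $U=\bigoplus_{k\ge1}\mathbb C^{N_k}$ and $X_1=X_2=\bigoplus_{k\ge1}(\mathbb C^{N_k}\times\mathbb C^{N_k})$. On the $k$-th summand set
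$$A=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad C=\begin{bmatrix}0&I\end{bmatrix},\qquad H=\begin{bmatrix}k^2&W_k^*\\W_k&k^2\end{bmatrix},\qquad J=H^{1/2},$$
where $\|W_k\|\le\delta k$ and $0<\delta\le\frac12$. Then $\|J-k\|\le\delta$ on this summand.

If all $W_k$ vanish, $A_{\rm ext}^*$ is a direct sum of skew-adjoint $4\times4$ matrices with orthogonal outputs. Their frequencies $\pm\frac12\pm\sqrt{k^2+1/4}$ have gaps of at least $1$, and their unit eigenvectors satisfy $|B_{\rm ext}^*x|^2\ge1/10$. Ingham's inequality [19, Sec. 8.1] gives (1) for $L>2\pi$. We can thus fix $\delta$ such that (1) holds for every admissible choice of $(W_k)$.

Let $v=(f,0)$ be a unit vector in the $k$-th summand and put $\varepsilon_k=\|(W_k-z)f\|$. Then $Cv=0$ and $\|(T-k^2)v\|=\varepsilon_k$. Since $e^{-tT}$ is contractive, $\|e^{-tT}v-e^{-k^2t}v\|\le t\varepsilon_k$. Hence
$$\|Ce^{-tT}v\|\le t\varepsilon_k,\qquad \|e^{-t_0T}v\|\ge e^{-k^2t_0}-t_0\varepsilon_k .$$
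So (2) fails for every $t_0$ if we can choose the vectors such that $\liminf_k k^{-2}\log\varepsilon_k=-\infty$.

For 1), take $N_k=k^2$, $W_ke_1=0$ and $W_ke_{j+1}=\delta k\,e_j$. With $q=z/(\delta k)$ and $f$ proportional to $\sum_jq^{j-1}e_j$, we get $\varepsilon_k\le zq^{k^2-1}$. This suffices for every $z>0$. On the other hand, $W_k-z$ is invertible, so each summand passes the Hautus test. The outputs of different summands are orthogonal, and approximate controllability follows.

For 2), take $N_k=1$ and numbers $W_k\in[0,\delta k]$ such that every tail of the sequence is dense in $(0,\infty)$. The set of $z$ with $|z-W_k|<e^{-k^3}$ for infinitely many $k$ is a dense $G_\delta$ set. ∎

## V. The case $d<3$

**Theorem V.1.** *Let $A_{11}$ and $B$ be bounded, and assume $(\mathrm W_d)$ with $1\le d<3$. If $(A_{\rm ext},B_{\rm ext})$ is exactly controllable, then there is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero such that, for every $r\in(0,\infty)\setminus\mathcal E$, the pair $(A_r,B)$ is null controllable in every positive time.*

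These assumptions are in force throughout this section and the appendix. We put
$$\kappa=\frac{3-d}{16},\qquad \beta=2-8\kappa,$$
so that $1\le\beta<2$ and $\beta>d-1$. The letter $c$ denotes positive constants which may change from line to line. They never depend on the indices $k,n,j$ or on the vectors being estimated.

The first lemma takes care of the low frequencies.

**Lemma V.2.** *For all but countably many $z>0$, the operator $T$ has no eigenvector in $\ker C$.*

We write $\|\cdot\|_1$ for the trace norm. If $K$ is invertible and $K-I$ is trace class, let
$$\ell(K)=\sum_j\log^+(1/\sigma_j),$$
where $\sigma_j$ are the eigenvalues of $(K^*K)^{1/2}$. Then $\|K^{-1}\|\le e^{\ell(K)}$. Moreover, for every $P>0$,
$$\|v\|\le e^P\|Kv\|\quad\text{on a subspace of codimension at most }\ell(K)/P.\tag{3}$$

**Lemma V.3.** *Let $K(\eta)$ be holomorphic for $|\eta-\eta_0|<4\varrho$, with $\|K(\eta)-I\|_1\le M$. Assume that $K(\eta_0)$ is invertible and $\|K(\eta_0)^{-1}-I\|_1\le M$. Then there is a set $\Sigma$ of at most $3M$ points with the following property. If $0<\delta\le1$, $|\eta-\eta_0|\le\varrho$ and $\operatorname{dist}(\eta,\Sigma)\ge\delta\varrho$, then $K(\eta)$ is invertible and*
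$$\ell(K(\eta))\le M\big(12+3\log(1/\delta)\big).$$

We also use the functional calculus on strips [9, Ch. 4]. Let $S$ be a self-adjoint operator plus an operator of norm at most $b-1$. Let $f$ be holomorphic near the strip $|\operatorname{Im}\xi|\le b$ and rapidly decreasing on it. Define $f(S)$ by the Cauchy integral over the boundary of the strip, and put $|f|_b=\int_{|\operatorname{Im}\xi|=b}|f|\,|d\xi|$. The calculus is multiplicative, and
$$\|f(S)\|\le|f|_b,\qquad f(S)=\int_{\mathbb R}\hat f(s)e^{isS}\,ds,\qquad|\hat f(s)|\le|f|_b\,e^{-b|s|},\tag{4}$$
where $f(\xi)=\int\hat f(s)e^{is\xi}ds$. Constants are adjoined in the obvious way.

Set $\nu=5\|A\|+1$ and
$$\chi_k(\xi)=\exp\Big(-k^2\Big/\cosh\frac{\xi-k^2}{4\nu k}\Big).$$
For real $x,y$ with $|y|\le1$ we have $\frac12\cosh x\le\operatorname{Re}\cosh(x+iy)$ and $|\cosh(x+iy)|\le\cosh x$. Hence, on the strip $|\operatorname{Im}\xi|\le4\nu k$,
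$$|\chi_k|\le1,\qquad\text{and}\qquad|\chi_k(\xi)|\le e^{-k^2/4}\ \text{ if }|\operatorname{Re}\xi-k^2|\le4k.\tag{5}$$
Finally, let $\operatorname{obs}_h(v)=\sup_{-h\le s\le h}\|Ce^{isT}v\|$.

The next result carries information from the wave system to $T$, one frequency window at a time.

**Proposition V.4.** *For every $z>0$ outside a set of Hausdorff dimension zero, and all sufficiently large $k$, there is an invertible operator $K_k$ with $K_k-I$ trace class, $\ell(K_k)\le k^\beta$ and*
$$\|K_kv\|\le\|\chi_k(T)v\|+k\operatorname{obs}_{k^{-1/2}}(v),\qquad v\in X_1.\tag{6}$$

*Proof.* For $|\eta-i|<8$ let
$$S(\eta)=\frac{H-k^2}{2k}-\frac\eta2A,\qquad \phi(\xi)=1-\chi_k(k^2+2k\xi).$$
The value $\eta=i$ will correspond to the wave system, and $\eta=z/k$ to $T$. Note that $\|\eta A/2\|\le\nu-1$.

On $|\operatorname{Im}\xi|\le2\nu$ we have $|\phi(\xi)|\le\min\{2,\,4k^2e^{-|\operatorname{Re}\xi|/(2\nu)}\}$. Therefore
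$$|\xi^l\phi|_{2\nu}\le c\log^{l+1}k,\qquad 0\le l\le4.\tag{7}$$
The eigenvalues $\mu$ of $H$ satisfy $|\mu-k^2|/k\ge|\sqrt\mu-k|$. By $(\mathrm W_d)$ and the resolvent identity, the fourth power of the Schatten 4-norm of $(S(\eta)-i\nu)^{-1}$ is thus at most
$$c\sum_{m\ge0}(1+m)^{d-1}(1+|m-k|)^{-4}\le ck^{d-1}.$$
Factoring $(S(\eta)-i\nu)^{-4}$ out of $\phi(S(\eta))$ and using (7), we obtain
$$\|\phi(S(\eta))\|_1\le ck^{d-1}\log^5k.\tag{8}$$

*Step 1: the value $\eta=i$.* Write $S=S(i)$. For $v\in\mathcal D(S^2)$ let $y(s)=e^{is(k+S)}v$ and $x=(y',J^*y)$. Since $H=k^2+2kS+ikA$, we have
$$x'-A_{\rm ext}^*x=(y''-Ay'+Hy,\,0)=(-(S^2+iAS)y,\,0).$$
Apply (1) to $x(0)$, use Duhamel's formula and divide by $k$. This gives
$$\|v\|\le c\,\|Ce^{isS}v\|_{L^2(0,L)}+\frac ck\big(\|Sv\|+\|S^2v\|\big).\tag{9}$$

Define $\Psi(\eta):X_1\to L^2((-\sqrt k,\sqrt k);U)$ by
$$(\Psi(\eta)v)(\sigma)=e^{-\nu|\sigma|}Ce^{i\sigma S(\eta)}v .$$
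This family is holomorphic and $\|\Psi(\eta)\|\le\|C\|$. For $s\in[0,L]$, (4) and (7) yield
$$\|Ce^{isS}\phi(S)v\|=\Big\|\int\hat\phi(\sigma-s)\,Ce^{i\sigma S}v\,d\sigma\Big\|\le c\log k\,\big(\|\Psi(i)v\|+e^{-\sqrt k}\|v\|\big).$$
We apply (9) to $\phi(S)v$. By (7), the last term of (9) is then at most $ck^{-1}\log^3k\,\|v\|$. Hence, for large $k$,
$$\|\phi(S)v\|^2\le c\log^2k\,\|\Psi(i)v\|^2+\tfrac1{16}\|v\|^2,\qquad v\in X_1 .$$
By Douglas' factorization lemma [6], $\phi(S)=V_0\Psi(i)+V_1$ with $\|V_0\|\le c\log k$ and $\|V_1\|\le\frac14$.

*Step 2: the holomorphic family.* Choose an orthogonal projection $F$ of rank at most $4\|\phi(S)\|_1$ such that $\|(I-F)\phi(S)\|\le\frac14$. Set
$$K(\eta)=I-\phi(S(\eta))+FV_0\Psi(\eta).$$
Then $I-K(i)=(I-F)\phi(S)+FV_1$ has norm at most $\frac12$. By (8), Lemma V.3 applies with $\eta_0=i$, $\varrho=2$ and $M=ck^{d-1}\log^6k$. For large $k$ it gives a set $\Sigma_k$ of at most $k^2$ points.

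Let $\delta_k=\exp(-\log^2k)$. We discard those $z$ for which $\operatorname{dist}(z,k\Sigma_k)<2k\delta_k$ for infinitely many $k$. They form a set of Hausdorff dimension zero, because $\sum_kk^2(k\delta_k)^s<\infty$ for every $s>0$.

For every other $z>0$ and large $k$, the operator $K_k=K(z/k)$ is invertible and
$$\ell(K_k)\le ck^{d-1}\log^8k\le k^\beta .$$
Since $S(z/k)=(T-k^2)/(2k)$, it also satisfies (6). ∎

From now on we fix $z>0$ outside the exceptional sets of Lemma V.2 and Proposition V.4. Constants may depend on $z$. Put $a=z\|A\|$ and $b=a+2$. Then $\|(\xi-T)^{-1}\|\le\frac12$ whenever $|\operatorname{Im}\xi|\ge b$ or $\operatorname{Re}\xi\le-b$.

**Lemma V.5.** *For large $k$ there is a set $G_k\subset[k^2,k^2+1]$ of measure at least $\frac12$ such that*
$$\|(\xi-T)^{-1}\|\le e^{k^\beta}\quad\text{whenever }\operatorname{Re}\xi\in G_k .$$
*Fix $\xi_k\in G_k$, and let $\Pi_k$ be the Riesz projection of $T$ for $\operatorname{Re}\xi<\xi_k$. Its range $Y_k$ has dimension at most $ck^d$.*

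We now combine the windows into a spectral inequality. We first prove it on a subspace of small codimension, and then use a polynomial in $T$ to remove this restriction.

**Proposition V.6.** *For large $n$ and $h=n^{-\kappa}$, every $v\in Y_n$ satisfies*
$$\|v\|\le\exp(n^{2-2\kappa})\sup_{\sigma\in\mathbb C,\ |\sigma|\le3h}\|Ce^{\sigma T}v\|.$$

*Proof. Step 1: a subspace of small codimension.* Choose a function $\rho$ with $\int_{\mathbb R}\rho=1$, $\operatorname{supp}\hat\rho\subset[-1,1]$ and
$$|\rho(\xi)|\le c\exp(-|\xi|^{1-\kappa})\quad\text{for }|\operatorname{Im}\xi|\le b .$$
It suffices to take for $\hat\rho$ a Gevrey bump function of order less than $1/(1-\kappa)$. Let $m=\lceil\sqrt n\,\rceil$ and
$$g_k(\xi)=\int_{k^2}^{(k+1)^2}h\,\rho(h(\xi-\mu))\,d\mu\quad(m\le k<2n),\qquad g=\sum_{m\le k<2n}g_k .$$
Then $\operatorname{supp}\hat g_k\subset[-h,h]$ and $\|\hat g_k\|_{L^1}\le ck$. Also $h\ge k^{-2\kappa}$ for these $k$.

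We estimate $\chi_kg_k$ by (5) where $|\operatorname{Re}\xi-k^2|\le4k$, and by the decay of $\rho$ elsewhere. Since $\beta/2=1-4\kappa$, we obtain for large $n$
$$\|\chi_k(T)g_k(T)\|\le ck^2e^{-k^2/4}+ck\exp(-\tfrac12k^{1-3\kappa})\le\exp(-2k^{\beta/2}).\tag{10}$$

Next let $w\in Y_n$ with $\Pi_{2m}w=0$. On the boundary of the rectangle $[\xi_{2m},\xi_n]+i[-b,b]$ we have
$$|1-g(\xi)|\le c\exp\big(-\tfrac14(\operatorname{Re}\xi)^{1-2\kappa}\big),\qquad\|(\xi-T)^{-1}\|\le\exp\big((\operatorname{Re}\xi)^{\beta/2}\big).$$
The first bound holds because $\operatorname{Re}\xi$ has distance at least $\frac12\operatorname{Re}\xi$ from $\mathbb R\setminus[m^2,4n^2]$, and $h\ge(\operatorname{Re}\xi)^{-\kappa}$. As $\operatorname{Re}\xi\ge n$ on this contour, Cauchy's formula gives, for large $n$,
$$\|w-g(T)w\|\le\tfrac14\|w\|.\tag{11}$$

By (3), there is a subspace $E_k$ of codimension at most $k^{\beta/2}$ on which $\|y\|\le\exp(k^{\beta/2})\|K_ky\|$. Put
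$$\mathcal W=\{w\in Y_n:\ \Pi_{2m}w=0,\ g_k(T)w\in E_k\text{ for }m\le k<2n\}.$$
Its codimension in $Y_n$ is at most $cm^d+(2n)^{1+\beta/2}$. This is bounded by an integer $D$ with $n^{2-4\kappa}\le D\le cn^{2-4\kappa}$.

For $w\in\mathcal W$, (6), (10) and $k^{-1/2}\le h$ imply
$$\|g_k(T)w\|\le\exp(-k^{\beta/2})\|w\|+ck^2\exp(k^{\beta/2})\operatorname{obs}_{2h}(w).$$
Summing over $k$ and using (11), we get
$$\|w\|\le e^{cn}\operatorname{obs}_{2h}(w),\qquad w\in\mathcal W.\tag{12}$$

*Step 2: separating the windows.* Let $v\in Y_n$, and let $\varepsilon$ be the supremum in the statement. Below, $\Lambda$ stands for any quantity of the form $\exp(cD\log n)$.

The vectors $v,Tv,\dots,T^Dv$ are linearly dependent modulo $\mathcal W$. So $p(T)v\in\mathcal W$ for a polynomial $p$ of degree at most $D$ whose coefficients have $\ell^1$-norm one. Cauchy's estimates give
$$\operatorname{obs}_{2h}(T^lv)\le l!\,h^{-l}\varepsilon\le\Lambda\varepsilon\qquad(0\le l\le D).$$
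Hence $\|p(T)v\|\le\Lambda\varepsilon$ by (12).

Let $k_0$ be a large integer, independent of $n$, which is specified in Step 3. Choose $x_k\in G_k$ for $k_0\le k\le n+1$, and $b'\in[b,b+1]$, such that the lines
$$\operatorname{Re}\xi=x_k,\qquad\operatorname{Re}\xi=-b',\qquad\operatorname{Im}\xi=\pm b'$$
have distance at least $1/(8D)$ from the zeros of $p$. This is possible because each condition excludes a set of measure at most $\frac14$. Consider the rectangles
$$Q_*=[-b',x_{k_0}]+i[-b',b'],\qquad Q_k=[x_k,x_{k+1}]+i[-b',b']\quad(k_0\le k\le n).$$

Let $\xi$ lie on the boundary of one of them. Write $p=p_0\prod_l(\,\cdot\,-\zeta_l)$. The normalization gives $|p_0|\prod_l(1+|\zeta_l|)\ge1$. Moreover,
$$1+|\zeta_l|\le1+|\xi|+|\xi-\zeta_l|\le cn^2D\,|\xi-\zeta_l| .$$
Thus $|p(\xi)|\ge1/\Lambda$. Now use the identity
$$p(\xi)(\xi-T)^{-1}v=q_\xi(T)v+(\xi-T)^{-1}p(T)v,\qquad q_\xi(\lambda)=\frac{p(\xi)-p(\lambda)}{\xi-\lambda}.$$
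The coefficients of $q_\xi$ and the norm of the resolvent are at most $\Lambda$. Consequently,
$$\|C(\xi-T)^{-1}v\|\le\Lambda\varepsilon .$$

Let $v_Q$ be the Riesz component of $v$ for the rectangle $Q$, so that $v=\sum_Qv_Q$. Integrating $e^{is\xi}C(\xi-T)^{-1}v$ over $\partial Q$ yields
$$\operatorname{obs}_1(v_Q)\le\Lambda\varepsilon.\tag{13}$$

*Step 3: each window.* For $Q=Q_k$, (5) and Lemma V.5 give
$$\|\chi_k(T)v_Q\|\le ck\exp\big((k+1)^\beta-k^2/4\big)\|v_Q\|,$$
with $c$ independent of $k_0$. Since $\beta<2$, we can fix $k_0$ such that the right-hand side is at most $\frac12e^{-k^\beta}\|v_Q\|$ for $k\ge k_0$. Then (6) and $\|K_k^{-1}\|\le e^{k^\beta}$ imply
$$\|v_Q\|\le2ke^{k^\beta}\operatorname{obs}_1(v_Q).$$

For $Q=Q_*$, the vector $v_Q$ lies in the fixed finite-dimensional invariant space $Y_{k_0+1}$. Lemma V.2 and the Hautus test give $\|v_Q\|\le c\operatorname{obs}_1(v_Q)$.

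With (13) we conclude that $\|v\|\le\Lambda\varepsilon$. Finally, $\Lambda\le\exp(n^{2-2\kappa})$ for large $n$. ∎

*Proof of Theorem V.1.* The map $z\mapsto1/z$ preserves sets of Hausdorff dimension zero. It therefore suffices to prove (2), for the $z$ fixed above and arbitrarily small $t_0$.

The semigroup $e^{-sT}$ is holomorphic for $\operatorname{Re}s>0$, with norm at most $e^{a|s|}$. Let $0<t\le1$ and $|s-t|\le t/2$. Integration along the boundary of $\{\operatorname{Re}\xi\ge\xi_n,\ |\operatorname{Im}\xi|\le b\}$ shows that
$$\|e^{-sT}(I-\Pi_n)\|\le ct^{-1}\exp(n^\beta-tn^2/2).$$
If $6n^{-\kappa}\le t$, Proposition V.6 applied to $e^{-tT}\Pi_nv$ therefore gives
$$\|e^{-tT}v\|\le\exp(n^{2-2\kappa})\Big(\sup_{|s-t|\le t/2}\|Ce^{-sT}v\|+ct^{-1}e^{n^\beta-tn^2/2}\|v\|\Big).\tag{14}$$

There is an absolute constant $\theta\in(0,1)$ such that
$$\sup_{|s-t|\le t/2}\|Ce^{-sT}v\|\le c\,\big(t^{-1/2}\|Ce^{-sT}v\|_{L^2(0,t)}\big)^\theta\|v\|^{1-\theta}.\tag{15}$$
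To see this, apply the two-constants theorem to $s\mapsto\int_1^sCe^{-\sigma tT}v\,d\sigma$ on the disc $|s-1|<\frac34$ slit along $[\frac12,1]$. Then use Cauchy's estimate for the derivative.

Fix an integer $q>2/\kappa$. Take $t_j=j^{-2}$, $n_j=j^q$ and $\lambda_j=t_jn_j^2$. For large $j$ we have $6n_j^{-\kappa}\le t_j$. Moreover, $n_j^{2-2\kappa}=o(\lambda_j)$ and $\lambda_{j+1}/\lambda_j\to1$. From (14), (15) and Young's inequality we obtain, for large $j$,
$$\|e^{-t_jT}v\|\le e^{\lambda_j/\theta}\|Ce^{-sT}v\|_{L^2(0,t_j)}+e^{-\lambda_j/4}\|v\|.$$
Put $s_j=\sum_{l\ge j}t_l$ and $y_j=e^{-(1+1/\theta)\lambda_j}\|e^{-s_jT}v\|$. Applying the last estimate to $e^{-s_{j+1}T}v$ gives, for large $j$,
$$y_j\le e^{-\lambda_j}\|Ce^{-sT}v\|_{L^2(0,s_j)}+y_{j+1}.$$
Since $y_j\to0$, summation over $j\ge j_0$ proves (2) with $t_0=s_{j_0}$, for every large $j_0$. ∎

**Remark V.7.** The critical value comes from comparing two exponents. Passing from the wave system to $T$ in the $k$-th window costs $e^{k^{d-1}}$, up to logarithmic factors in the exponent. Dissipation gains $e^{-tk^2}$. Theorem IV.1 shows that the bound $d<3$ cannot be relaxed to $d\le3$, and that $\mathcal E$ cannot in general be taken countable.

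## VI. Example

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain. Assume that the scalar Dirichlet wave equation is exactly controllable from an open set $\omega_0\subset\Omega$. Let $\omega=\Omega\cap\tilde\omega$, where $\tilde\omega\subset\mathbb R^2$ is an open neighbourhood of $\overline{\omega_0}$. We consider $N$ coupled heat equations with one scalar control,
$$\partial_ty=r\Delta y+V(\cdot)\,y+\mathbf 1_\omega\,\mathbf b\,u,\qquad y|_{\partial\Omega}=0,\tag{16}$$
where $\mathbf b\in\mathbb C^N$ and $V\in L^\infty(\Omega;\mathbb C^{N\times N})$.

**Corollary VI.1.** *Let $V_0$ be a constant skew-Hermitian matrix such that $(V_0,\mathbf b)$ satisfies the Kalman condition. There is $\delta>0$ with the following property. If $\|V-V_0\|_\infty<\delta$, then (16) is null controllable in every positive time, for all $r>0$ outside a set of Hausdorff dimension zero which depends on $V$.*

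The coupling $V$ need not be continuous or of cascade form, and $\delta$ does not depend on $r$.

*Proof.* Take $X_1=L^2(\Omega)^N$, $X_2=\nabla H_0^1(\Omega)^N$, $J^*=-\nabla$ on $H_0^1(\Omega)^N$, and $A_{11}=V$. Then $H$ is the Dirichlet realization of $-\Delta$. It has $c\lambda^2+O(\lambda\log\lambda)$ eigenvalues below $\lambda^2$ [3, Ch. VI], so $(\mathrm W_d)$ holds for every $d>2$. By Theorem V.1 and the stability of (1), it suffices to prove (1) for $V=V_0$.

We may assume that $A=\operatorname{diag}(i\alpha_1,\dots,i\alpha_N)$. The Kalman condition says that the real numbers $\alpha_j$ are distinct and all $\mathbf b_j$ are nonzero. The frequencies $\tau$ of $A_{\rm ext}^*$ are the solutions of $\tau^2-\alpha_j\tau=\mu$, where $\mu$ is a Dirichlet eigenvalue. They stay away from zero, and $\mu$ is comparable to $\tau^2$.

We use the wave packet criterion [15], [19, Sec. 6.9]. It states that a skew-adjoint generator with compact resolvent is exactly observable if and only if the observation is uniformly bounded below on combinations of eigenvectors whose frequencies lie in an interval of some fixed length.

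Suppose that the criterion fails. Then there is a sequence of packets of width $o(1)$ around frequencies $\tau$, whose $X_1$-components $y$ satisfy
$$\|y\|=1,\qquad\sum_j\overline{\mathbf b_j}\,y_j\to0\ \text{ in }L^2(\omega).$$
Each $y_j$ is a combination of Dirichlet eigenfunctions with $\mu=\tau^2-\alpha_j\tau+o(|\tau|)$. Put $P=(H-\tau^2)/\tau$ and $v_l=\sum_j\overline{\mathbf b_j}\alpha_j^ly_j$. Then
$$Pv_l=-v_{l+1}+o(1),\qquad\|\nabla v_l\|=O(|\tau|).$$
For real $\psi\in C_c^\infty(\tilde\omega)$ it follows that
$$\|\psi v_{l+1}\|^2=-\langle v_l,P(\psi^2v_{l+1})\rangle+o(1),$$
where $P(\psi^2v_{l+1})$ is bounded in $L^2$ and supported in $\operatorname{supp}\psi$. By induction, $\psi v_l\to0$ for all $l$ and $\psi$. Inverting a Vandermonde matrix gives $y_j\to0$ in $L^2(\omega_0)$.

The values $\sqrt\mu$ occurring in $y_j$ lie in an interval of length $o(1)$. The criterion for the scalar wave equation therefore yields $y_j\to0$ in $L^2(\Omega)$, which contradicts $\|y\|=1$. ∎

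## VII. Conclusion and perspectives

For bounded $A_{11}$ and $B$, a closure relation turns exact controllability into null controllability for almost every scalar resistance, provided the spectral dimension is less than three. In spectral dimension three the implication can fail for every scalar resistance.

Our counterexample is an abstract system. We do not know whether the same failure occurs for the Laplacian on a three-dimensional domain with a multiplicative coupling. Boundary control and couplings of first order are not treated here.

## Appendix: Auxiliary results

*Proof of Lemma V.2.* Let $Z$ be the set of $(z,\xi)\in\mathbb C^2$ for which $\ker(H-zA-\xi)\cap\ker C\ne\{0\}$.

Given a bounded open subset of $\mathbb C^2$, choose a multiple $E$ of a finite-rank spectral projection of $H$ such that $G=(H+E-zA-\xi)^{-1}$ exists on that subset. There, $(z,\xi)\in Z$ if and only if $w\mapsto(w-EGw,\,CGw)$ is not injective on the finite-dimensional space $\operatorname{ran}E$. This is a condition on holomorphic minors, so $Z$ is an analytic set.

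The fibres of $Z$ over $z$ are discrete. Hence $Z$ consists of countably many isolated points and a closed analytic curve $\Gamma$ without vertical components. We show that $\Gamma$ is empty.

Let $(z,\xi)\in Z$ with $z\neq0$, and let $v$ be a corresponding eigenvector. Then $x=(v,J^*v/z)$ satisfies $B_{\rm ext}^*x=0$ and
$$\Big(A_{\rm ext}^*-\zeta\begin{bmatrix}0&0\\0&I\end{bmatrix}\Big)x=-\frac\xi z\,x,\qquad\zeta=z+\frac\xi z .$$
The stability of (1) forces $|\zeta|\ge\delta$ for a fixed $\delta>0$. For $z\ne0$ define
$$\varphi(z)=\sup\big(\{0\}\cup\{|z/(z^2+\xi)|:(z,\xi)\in\Gamma\}\big)\le1/\delta .$$

Since $\Gamma$ is closed and $z/(z^2+\xi)\to0$ as $\xi\to\infty$, the function $\varphi$ is upper semicontinuous and the supremum is attained. If $\varphi(z_0)>0$, take a local parametrization $w\mapsto(z_0+w^p,\xi(w))$ of $\Gamma$ through a maximizing point. It shows that $\varphi$ has the sub-mean value property at $z_0$.

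Thus $\varphi$ is a bounded subharmonic function on $\mathbb C\setminus\{0\}$, and so it is constant [17]. For $z>0$ we have $\operatorname{Re}\xi\ge-z\|A\|$ on $Z$. Hence $\varphi(z)\to0$ as $z\to+\infty$. It follows that $\varphi=0$ and $\Gamma=\emptyset$. ∎

*Proof of Lemma V.3.* We may take $\eta_0=0$ and $\varrho=1$. We use standard properties of Fredholm determinants [18, Ch. 3]. The function $f=\det K$ is holomorphic, with $|f|\le e^M$ and $|f(0)|\ge e^{-M}$.

Let $\Sigma=\{\eta_1,\dots,\eta_n\}$ list the zeros of $f$ in $|\eta|\le2$, with multiplicity. Jensen's formula gives $n\log2\le2M$, so $n\le3M$. The function $g=f/\prod_l(\eta-\eta_l)$ satisfies $|g|\le e^M$ on $|\eta|\le3$, and $|g(0)|\ge e^{-3M}$.

Harnack's inequality for $M-\log|g|$ on $|\eta|<2$ yields $|g|\ge e^{-11M}$ on $|\eta|\le1$. Hence $|f(\eta)|\ge e^{-11M}\delta^{3M}$ at the points under consideration.

Finally, $\prod_j\sigma_j=|\det K|$ and $\sum_j\log^+\sigma_j\le\|K-I\|_1$. Therefore $\ell(K)\le M-\log|f|$. ∎

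*Proof of Lemma V.5.* Let $E$ be $28b$ times the spectral projection of $H$ for $[k^2-14b,\,k^2+14b]$. Its rank is at most $ck^{d-1}$. Put $\eta_0=k^2+ib$.

For $|\xi-\eta_0|<12b$, the point $\xi$ has distance at least $b$ from the spectrum of $H+E$. Thus $\|(T+E-\xi)^{-1}\|\le\frac12$. Define
$$K(\xi)=I-(T+E-\xi)^{-1}E .$$
Then $K(\eta_0)^{-1}=I+(T-\eta_0)^{-1}E$, so Lemma V.3 applies with $\varrho=3b$ and $M=ck^{d-1}$.

Let $G_k$ consist of the points of $[k^2,k^2+1]$ at distance at least $3bk^{-2}$ from $\operatorname{Re}\Sigma$. Its measure is at least $\frac12$ for large $k$, because $d<3$. If $\operatorname{Re}\xi\in G_k$ and $|\operatorname{Im}\xi|\le b$, then
$$(T-\xi)^{-1}=K(\xi)^{-1}(T+E-\xi)^{-1}$$
has norm at most $\exp(ck^{d-1}\log k)\le e^{k^\beta}$. For $|\operatorname{Im}\xi|>b$ the bound is immediate.

Let $m=\dim Y_k$, and let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $H$. The min-max principle gives
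$$\mu_1+\dots+\mu_m\le\operatorname{Re}\operatorname{tr}(T|_{Y_k})+ma\le m(k^2+1+a).$$
Hence at least $m/2$ of the $\mu_j$ do not exceed $2(k^2+1+a)$, and $(\mathrm W_d)$ yields $m\le ck^d$. ∎

## AI disclosure

This paper was written by an AI system. The proofs have not been independently reviewed.

## References

[1] F. Alabau-Boussouira and M. Léautaud. Indirect controllability of locally coupled wave-type systems and applications. *J. Math. Pures Appl.* 99, 2013.

[2] F. Ammar Khodja, A. Benabdallah, M. González-Burgos and L. de Teresa. Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences. *J. Funct. Anal.* 267, 2014.

[3] R. Courant and D. Hilbert. *Methods of Mathematical Physics*, Vol. I. Interscience, 1953.

[4] Y. Cui, C. Laurent and Z. Wang. On the observability inequality of coupled wave equations: the case without boundary. arXiv:1810.00512.

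[5] R. Curtain and H. Zwart. *Introduction to Infinite-Dimensional Systems Theory*. Springer, 2020.

[6] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17, 1966.

[7] T. Duyckaerts and L. Miller. Resolvent conditions for the control of parabolic equations. *J. Funct. Anal.* 263, 2012.

[8] J. Glück, A. Hastir, B. Jacob and H. Wagener. Controllability with and without dissipation – a port-Hamiltonian approach. arXiv preprint, November 2026.

[9] M. Haase. *The Functional Calculus for Sectorial Operators*. Birkhäuser, 2006.

[10] M. Léautaud. Spectral inequalities for non-selfadjoint elliptic operators and application to the null-controllability of parabolic systems. *J. Funct. Anal.* 258, 2010.

[11] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20, 1995.

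[12] A. S. Markus. *Introduction to the Spectral Theory of Polynomial Operator Pencils*. AMS, 1988.

[13] L. Miller. The control transmutation method and the cost of fast controls. *SIAM J. Control Optim.* 45, 2006.

[14] L. Miller. A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B* 14, 2010.

[15] K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak. A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator. *J. Funct. Anal.* 226, 2005.

[16] D. L. Russell. A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. *Stud. Appl. Math.* 52, 1973.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[19] M. Tucsnak and G. Weiss. *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.

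[20] H. Zwart, Y. Le Gorrec and B. Maschke. Building systems from simple hyperbolic ones. *Systems Control Lett.* 91, 2016.
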